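# Computing Approximate Feedback Stackelberg Equilibria under Shared Constraints without a Contraction Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Sojoudi, Tomlin, and Fridovich-Keil compute approximate feedback Stackelberg equilibria from relaxed Karush–Kuhn–Tucker (KKT) conditions in which every policy is replaced by an affine quasi-policy. Their method converges linearly if the neglected derivatives are small, and they assume that its solutions have a limit as the barrier parameter vanishes. We remove both hypotheses for convex linear quadratic (LQ) games with shared inequality constraints and a compact, strictly feasible constraint set. For every such game the relaxed conditions are solvable. From almost every strictly feasible start, a path-following method reaches a solution, or a limit solution, to accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ Newton steps, each of cost linear in the horizon. The hidden constant depends on the game and the start, and we show that the problem is PPAD-hard. The result extends, for a non-null set of starts, to analytic nonlinear games with bounded convex LQ models, two constraint qualifications, and a strictly feasible set of nonzero Euler characteristic. In LQ games the limit is an exact local equilibrium under strict complementarity and stagewise linear independence, but not in general.

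## 1. Introduction

In a dynamic Stackelberg game, the players act in a fixed order at each stage. A *feedback Stackelberg equilibrium* (FSE) requires each decision to be optimal given the state, the decisions already made, and the policies that govern later ones [1]. Its optimality conditions therefore involve derivatives of those policies, of an order that grows with the horizon.

Li et al. [2] avoid these derivatives by using affine *quasi-policies*. They relax complementarity with a parameter $\rho>0$ and apply an inexact Newton method to the resulting equation $K_\rho=0$. Let $D$ bound the inverse of their approximate Jacobian, and let $\delta$ bound its distance from the exact Jacobian. Their main results [2, Theorems 5.1 and 6.2] give linear convergence for fixed $\rho$ under the contraction hypothesis
$$D\delta<1,$$
together with uniform Lipschitz and step-size bounds. The existence of a limit as $\rho\to0$ is a further assumption.

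These hypotheses are restrictive even for LQ games. Section 7 gives a game with three scalar controls in which $D\delta\to\infty$ as $\rho\to0$. When the hypotheses fail, the analysis in [2] does not show that $K_\rho$ has a zero.

We make three contributions, all for games whose inequality constraints are shared by the players.

1. In convex LQ games, the quasi-policy gains are bounded independently of the barrier weights. If the constraint set is compact and strictly feasible, this yields a zero of $K_\rho$ for every $\rho>0$.
2. For every such game and almost every strictly feasible start, an interior path-following method converges at a doubly exponential rate, either for a fixed $\rho$ or all the way to $\rho=0$. It needs no smallness, nonsingularity, or strict complementarity. We extend this to the nonlinear games of Assumption 3.3 under a topological condition, for a non-null set of starts.
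3. We analyze the limit in LQ games. Generically, the zeros are analytic in $\sqrt\rho$, whatever the horizon, and a checkable condition guarantees that the limit is an exact local FSE. We also prove that finding an approximate zero is PPAD-hard, so the global phase cannot take polynomial time in general unless all of PPAD does.

The solution concept is the approximate one of [2], but the algorithm is different. Unlike [2], we need a strictly feasible start, and we do not treat unshared constraints or equality constraints other than the dynamics. Operation counts refer to exact arithmetic.

## 2. Related Works

Quasi-policies were introduced for feedback Nash games by Laine et al. [3] and adapted to Stackelberg games in [2], the work closest to ours. Khan et al. [4] extend them to equality-constrained games with mixed hierarchies. Their convergence theorem again assumes $D\delta<1$ and gives a linear rate. Laine [5] treats networks of quadratic programs exactly, using unions of polyhedra whose number can be very large. We know of no earlier existence or convergence theorem for the relaxed quasi-policy conditions that dispenses with a smallness hypothesis.

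Several of our tools are classical. Probability-one homotopies are due to Chow, Mallet-Paret, and Yorke [6], and we track them by standard pseudo-arclength continuation [7]. Logarithmic homotopies for finite games go back to Harsanyi [8], and interior homotopies for nonconvex programs appear in [9]. Extrapolation in a fractional power of the parameter is the power series method of Morgan, Sommese, and Wampler [10]. Related reparametrizations of central paths appear in [11, 12].

For one decision maker, the boundedness of weighted least squares solutions over all diagonal weights is a theorem of Dikin, Stewart, and Todd; see [13, 14]. Lemma A.1 is a known regularized form of it (compare [15]), and the grouping of weights by magnitude is an idea of Vavasis and Ye [16]. These results do not apply directly to a hierarchy, because the matrix that a leader faces varies with the weights through its followers' gains. Theorem 4.1 resolves this difficulty.

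## 3. Constrained Feedback Stackelberg Games

There are $N$ players and stages $t=0,\dots,T$. The state evolves by $x_{t+1}=f_t(x_t,u_t^{1:N})$ from a given $x_0$. Player $i$ pays
$$\sum_{t=0}^T\ell_t^i(x_t,u_t^{1:N})+\ell_{T+1}^i(x_{T+1}).$$
All players are subject to $g_t(x_t,u_t^{1:N})\ge0$ and $g_{T+1}(x_{T+1})\ge0$. Pure state constraints and bounds on individual controls are allowed.

We number the $L=N(T+1)$ *moves* in the order of play and write $u=(u_1,\dots,u_L)\in\mathbb R^d$. After eliminating the states, let $J_k(u)$ be the total cost of the player who makes move $k$. Collect the constraints as $g(u)\ge0$, with Jacobian $A(u)$, and put
$$\mathcal F=\{u:g(u)\ge0\},\qquad \Omega=\{u:g(u)>0\},\qquad \varphi(u)=-\sum_j\log g_j(u).$$
The subscripts $<k$ and $\ge k$ select moves. Thus $A_{S,\ge k}$ consists of the rows in $S$ and the columns of moves $k,\dots,L$.

### 3.1. Local equilibria

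**Definition 3.1 (Local FSE).** A point $\bar u\in\mathcal F$ is a *local FSE* if it is generated by continuous policies $\pi_k$, defined near $\bar u_{<k}$, with the following property. For each history $u_{<k}$ near $\bar u_{<k}$, the control $\pi_k(u_{<k})$ locally minimizes $J_k$, subject to $u_l=\pi_l(u_{<l})$ for $l>k$ and to the constraints that depend on $u_{\ge k}$.

### 3.2. Quasi-policies and the relaxed KKT conditions

For $u\in\Omega$ and $\rho>0$, define multipliers, weights, and a common barrier matrix by
$$\gamma_j=\rho/g_j(u),\qquad \omega_j=\rho/g_j(u)^2,\qquad H=A^\top\operatorname{diag}(\omega)A.$$
The LQ model of [2, Section 6.1] linearizes the dynamics and gives each player a Hessian at each stage. This Hessian depends on that stage's state, controls, multipliers, and costate. Let $Q_k\in\mathbb R^{d\times d}$ be the resulting Hessian of the mover's cost from the stage of move $k$ onward.

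The gains $G_k$ are defined backward. A variation $\Delta\in\mathbb R^d$ *follows the gains from move $k$* if $\Delta_l=G_l\Delta_{<l}$ for all $l\ge k$. Let $E_k\xi$ be the variation with $\Delta_{<k}=0$ and $\Delta_k=\xi$ that follows the gains from move $k+1$. Then $G_k$ is determined by
$$E_k^\top(Q_k+H)\Delta=0\quad\text{whenever $\Delta$ follows the gains from move $k$.}\tag{3.1}$$
The relaxed KKT residual is
$$K_\rho(u)=\Big(E_k^\top\big(\nabla J_k(u)-A^\top\gamma\big)\Big)_{k=1}^L.\tag{3.2}$$

This is the system of [2] with the auxiliary variables eliminated. Indeed, relaxed complementarity gives every player the multiplier $\gamma$. Its linearization, $\Delta\gamma=-\operatorname{diag}(\omega)A\Delta$, produces $H$. Linearizing stationarity with the later gains frozen gives (3.1), and eliminating the costates and policy multipliers gives (3.2).

The matrix $E=[E_1\ \cdots\ E_L]$ is block lower triangular with identity diagonal, and $(E^{-1}\Delta)_k=\Delta_k-G_k\Delta_{<k}$.

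**Definition 3.2.** A point $\bar u$ is a *limit solution* if there are $\rho_n\downarrow0$ and $u^n\in\Omega$ with $u^n\to\bar u$ and $K_{\rho_n}(u^n)\to0$.

**Assumption 3.3.** The dynamics, costs, and constraints are real analytic, and the following hold.

- **(A1)** $\mathcal F$ is nonempty and compact. At no point of $\mathcal F$ does a nontrivial nonnegative combination of the active constraint gradients vanish.
- **(A2)** For each $\bar u\in\mathcal F$, each $k$, and each set $S$ of constraints active at $\bar u$, the rank of $A_{S,\ge k}(u)$ is constant near $\bar u$.
- **(A3)** The stage Hessians are $C^2$ and globally subanalytic. There are $\mu,M>0$ such that, for all $u\in\Omega$ and $\rho>0$,
$$\|Q_k\|\le M,\qquad \Delta^\top Q_k\Delta\ge\mu\|\Delta_k\|^2\quad\text{whenever }\Delta_{<k}=0.$$

By (A3), $E_k^\top(Q_k+H)E_k\succeq\mu I$, so the gains are well defined.

A *convex LQ game* has linear dynamics, linear constraints, and quadratic costs whose Hessians satisfy (A3). Convex stage costs with positive definite control Hessians suffice. In such a game (A2) is automatic, and (A1) says only that $\mathcal F$ is compact and $\Omega\ne\emptyset$.

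## 4. Bounded Quasi-Policies and Existence of Solutions

The weights $\omega_j$ blow up at unrelated rates near the boundary of $\Omega$. The gains nevertheless stay bounded.

**Theorem 4.1 (Uniform bounds).** *Under Assumption 3.3, for every $\bar\rho>0$ there is a constant $C$ such that*
$$\|G_k\|\le C,\qquad \|\gamma\|\le C\big(1+\|K_\rho(u)\|\big)\tag{4.1}$$
*for all $k$, all $u\in\Omega$, and all $0<\rho\le\bar\rho$. In a convex LQ game, the gains defined by (3.1) are bounded over all positive weight vectors.*

All proofs are in Appendix A. Theorem 4.1 keeps the zeros of $K_\rho$ away from the boundary, which permits a degree argument. Let $\chi(\Omega)$ be the Euler characteristic of $\Omega$. It equals one if $\Omega$ is convex.

**Theorem 4.2 (Existence).** *Under Assumption 3.3, suppose that $\chi(\Omega)\ne0$. Then $K_\rho$ has a zero $u_\rho\in\Omega$ for every $\rho>0$. These zeros can be chosen so that $\lim_{\rho\to0}u_\rho$ exists.*

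## 5. Constrained Linear Quadratic Games

### 5.1. An interior homotopy

Fix a target $\rho_*\ge0$ and a start $u^0\in\Omega$. With $a=(\rho_*+1)\nabla\varphi(u^0)$, define
$$\mathcal H(u,\sigma)=K_{\rho_*+\sigma}(u)-\sigma\Big(E_k^\top\big(\nabla J_k(u)+a\big)\Big)_{k=1}^L,\qquad \sigma>0.\tag{5.1}$$
Here $E_k$ is evaluated at $(u,\rho_*+\sigma)$. Since $\rho\nabla\varphi=-A^\top\gamma$,
$$\mathcal H(u,1)=E^\top\big((\rho_*+1)\nabla\varphi(u)-a\big),\tag{5.2}$$
which vanishes at $u^0$.

We follow the zero curve by arclength, so that it may turn back in $\sigma$. We use the exact Jacobian of $\mathcal H$. This requires differentiating the recursion (3.1) once, and involves no derivatives of the true policies.

### 5.2. Path-following algorithm and convergence analysis

The end of the curve may be singular, so the last phase extrapolates in a fractional power of $\sigma$. An outer enumeration removes the need to know any constant of the game.

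**Algorithm 1.** *Input:* $\rho_*\ge0$ and $u^0\in\Omega$. Enumerate the quadruples $(h,s,p,q)$ for which $1/h,1/s,p,q$ are positive integers and $s\le1/2$. For each in turn, do the following.

1. Set $z=(u,\sigma)\leftarrow(u^0,1)$ and $b\leftarrow(0,-1)$.
2. *Tracking.* Repeat until $\sigma\le s^q$:
   - Solve $\nabla\mathcal H(z)b'=0$, $b^\top b'=1$. Set $b\leftarrow b'/\|b'\|$ and $\hat z\leftarrow z+hb$.
   - Solve $\nabla\mathcal H(\hat z)\Delta=-\mathcal H(\hat z)$, $b^\top\Delta=0$. Set $z\leftarrow\hat z+\Delta$.
3. For $i=1,\dots,p$, let $v_i$ be the control part of the first iterate with $\sigma\le(is)^q$.
4. *Final rounds.* Repeat:
   - Let $\Lambda$ be the polynomial of degree less than $p$ with $\Lambda(is)=v_i$. Then set $s\leftarrow s^2$.
   - For each $i$, obtain the new $v_i$ by two Newton steps on $\mathcal H(\cdot,(is)^q)$ from $\Lambda(is)$.
   - Output $v_1$ and $\rho=\rho_*+s^q$.

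Abandon the quadruple if a linear system is singular, a point leaves $\Omega\times(0,\infty)$, tracking exceeds $h^{-2}$ steps, or a round violates
$$\|\mathcal H(v_1,s^q)\|+\|v_1-v_1^{\rm old}\|\le s^{1/4}.\tag{5.3}$$

**Theorem 5.1 (Convergence in LQ games).** *Consider a convex LQ game with shared constraints, $\mathcal F$ compact, and $\Omega\ne\emptyset$. Fix $\rho_*\ge0$. For almost every $u^0\in\Omega$, Algorithm 1 abandons only finitely many quadruples. The outputs $(u^{(n)},\rho_n)$ of the last quadruple satisfy*
$$\|u^{(n)}-\bar u\|+\|K_{\rho_n}(u^{(n)})\|+(\rho_n-\rho_*)\le C\,2^{-2^{n-2}}\tag{5.4}$$
*for some $C$ and $\bar u$. If $\rho_*>0$, then $\bar u\in\Omega$ and $K_{\rho_*}(\bar u)=0$. If $\rho_*=0$, then $\bar u$ is a limit solution.*

*Thus accuracy $\epsilon$ takes $O(\log\log(1/\epsilon))$ linear solves, with a constant depending on the game, $\rho_*$, and $u^0$. For fixed stage dimensions, each solve costs $O(T+1)$ operations.*

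### 5.3. The limit as the barrier vanishes

For most games the limiting behavior can be described precisely.

**Theorem 5.2 (Generic rate).** *In the setting of Theorem 5.1, suppose that the active constraint gradients are linearly independent at every point of $\mathcal F$. Add $c^\top u$ to every player's cost. For almost every $c\in\mathbb R^d$, the zeros of $K_\rho$ with small $\rho$ form finitely many branches, each analytic in $\sqrt\rho$ at $0$. Each branch therefore converges at rate $O(\sqrt\rho)$. The same holds for the zeros of $\mathcal H(\cdot,\rho)$ when $\rho_*=0$.*

Let $\bar u$ be a limit solution. By Theorem 4.1, we may pass to a subsequence in Definition 3.2 along which the multipliers and gains converge to some $\bar\gamma$ and $\bar G_k$. Define
$$\bar\pi_k(u_{<k})=\bar u_k+\bar G_k(u_{<k}-\bar u_{<k}).$$
Let $\mathcal A_k$ consist of the constraints active at $\bar u$ that depend on $u_k$ and on no later control.

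**Theorem 5.3 (Equilibrium properties).** *In the setting of Theorem 5.1, the following hold.*

1. *No player can lower its cost by a feasible deviation from $\bar u$ while the others use the policies $\bar\pi_k$.*
2. *If $\bar\gamma_j>0$ for every active $j$, and each $A_{\mathcal A_k,k}$ has full row rank, then $\bar u$ is an exact local FSE with policies $\bar\pi_k$.*

## 6. Extension to Nonlinear Games

Algorithm 1 applies unchanged to nonlinear games. It uses derivatives of the stage data of order at most three, whatever the horizon.

**Theorem 6.1 (Convergence in nonlinear games).** *Under Assumption 3.3, suppose that $\chi(\Omega)\ne0$, and fix $\rho_*\ge0$. The conclusions of Theorem 5.1 hold for a set of starts $u^0$ that is not Lebesgue null. If $\Omega$ is convex and $\nabla^2\varphi\succ0$ on $\Omega$, they hold for almost every start.*

If the dynamics and constraints are linear and the costs are analytic and strongly convex, then (A3) holds for the exact Hessians.

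In general, (A3) is a restriction on the LQ model. It can be enforced by passing the eigenvalues of each stage Hessian through a $C^3$ spline with values in a compact subinterval of $(0,\infty)$. The residual then agrees with that of [2] wherever this clipping is inactive. With clipping, Theorem 6.1 covers arbitrary analytic dynamics and costs under compact, strictly feasible polyhedral control constraints, from almost every start. We do not claim that the resulting point is an exact FSE.

## 7. Examples

### 7.1. A game that violates the contraction hypothesis

Take $N=3$, $T=0$, the constraints $|u_1|\le2$, $|u_2|\le4$, $0\le u_3\le5$, and the costs
$$J_1=\tfrac12(u_1+\tfrac12)^2+\tfrac14u_2,\qquad J_2=\tfrac12(u_2-u_1)^2+u_3,\qquad J_3=\tfrac12(u_2+u_3)^2.$$
Let $\gamma$ be the multiplier of $u_3\ge0$, and let $\omega$ be the total weight on $u_3$. The last gain is $\Delta_3=-\theta\Delta_2$ with $\theta=1/(1+\omega)$, and $\theta\gamma\le\sqrt\rho/2$.

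Working backward through (3.1) and (3.2), we find that the other five bounds are inactive at any limit solution. The limiting equations are
$$u_2+u_3=\gamma,\qquad u_2=u_1+\theta,\qquad u_1=-\frac12-\frac1{4(1+\theta(1-\theta))}.$$
Hence $u_1\in[-3/4,-7/10]$. If $u_2>0$, then $\gamma>0$ and $\theta=0$. If $u_2<0$, then $u_3>0$ and $\theta=1$. Both cases contradict the middle equation. So $u_2=u_3=0$ and $\theta=-u_1\in(0,1)$. This has three consequences.

- At the zeros of $K_\rho$, the control $u_3$ is of exact order $\sqrt\rho$. The calculation persists for small $c$, so the exponent in Theorem 5.2 is sharp.
- The derivative of $\theta$ with respect to the slack of $u_3\ge0$ has order $\rho^{-1/2}$. The approximate Jacobian of [2] omits it and has bounded entries. Thus $D\delta\to\infty$, whereas Theorem 5.1 applies.
- For $-1<u_1<0$, the true response of player 2 is $u_2=0$, so a local FSE in this range must have $u_1=-1/2$. No limit solution is a local FSE. Strict complementarity therefore cannot be dropped from Theorem 5.3(2).

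### 7.2. A hard family of games

The next result explains why Theorem 5.1 gives no polynomial bound on the work before the final rounds.

**Theorem 7.1 (Hardness).** *Finding $u\in\Omega$ with $\|K_\rho(u)\|_\infty\le\rho$ is PPAD-hard, even for convex LQ games with three players, one stage, box constraints, and $\rho=\Theta(d^{-2})$.*

## 8. Conclusions

For convex LQ games with shared, compact, strictly feasible constraints, the relaxed quasi-policy conditions are always solvable, and they can be solved at a doubly exponential rate without a contraction hypothesis. The argument rests on a uniform bound on the gains and extends to the nonlinear games of Theorem 6.1. It remains open how far this bound extends to unshared constraints. It would also be useful to find an inexpensive correction of the gains that excludes the non-equilibrium limits of Section 7.1.

## Appendix A. Supplementary results

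We call a globally subanalytic set or function *definable*. Semialgebraic functions and analytic functions restricted to compact boxes are definable. We use the following facts [17, 18].

- First-order constructions and passage to connected components preserve definability.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function of small $\sigma>0$ is given by a convergent series in some $\sigma^{1/q}$ with finitely many negative powers (a Puiseux series).

Under Assumption 3.3, the maps $(u,\rho)\mapsto K_\rho(u)$ and $\mathcal H$ are definable and $C^2$.

**Lemma A.1.** *Let $B$ be a matrix and $W=\operatorname{diag}(\omega)\succ0$. Then*
$$X:=(I+B^\top WB)^{-1}B^\top W=\frac{\sum_Sm_S\,\omega^SB_S^+}{\sum_Sm_S\,\omega^S}.\tag{A.1}$$
*The sums run over the sets $S$ of linearly independent rows, including the empty set. Here $m_S=\det(B_SB_S^\top)$, $\omega^S=\prod_{j\in S}\omega_j$, and the pseudoinverse $B_S^+$ is padded with zero columns.*

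*Proof.* We have $X=B^\top(W^{-1}+Y)^{-1}$ with $Y=BB^\top$. For every square matrix $Y$,
$$\det W\,\det(W^{-1}+Y)=\sum_S\omega^S\det Y_{SS},$$
where the sum is over all subsets. Differentiating in the entries of $Y$ gives the same identity with padded adjugates in place of $\det(W^{-1}+Y)$ and $\det Y_{SS}$.

If $B_S$ has independent rows, then $B_S^\top\operatorname{adj}Y_{SS}=m_SB_S^+$. Otherwise $Y_{SS}\operatorname{adj}Y_{SS}=0$, which forces $B_S^\top\operatorname{adj}Y_{SS}=0$. ∎

**Proof of Theorem 4.1.** By compactness, it suffices to bound the gains near a fixed $\bar u\in\mathcal F$. The constraints inactive at $\bar u$ have bounded weights there. We move their contribution from $H$ into each $Q_l$, which preserves the bounds in (A3) with a larger $M$. In this part of the proof, $A$ and $W$ refer to the active constraints only.

Suppose inductively that $G_{k+1},\dots,G_L$ are bounded. Then so are $E_k,\dots,E_L$. Let $\hat E$ be the trailing square block of $E$ for moves $k,\dots,L$. It has determinant one and a bounded inverse. Put
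$$B=A_{\ge k},\qquad P=(I+B^\top WB)^{-1}=I-XB,\qquad Z=\hat E^{-\top}\big(E_l^\top(Q_l-I)\big)_{l\ge k},$$
where the blocks in the last expression are stacked vertically. The matrix $Z$ is bounded. By (A2), the independent sets in (A.1) are the same at all points near $\bar u$, and their pseudoinverses are continuous. Hence $X$ is bounded.

Let $\Delta$ follow the gains from move $k$. Stacking (3.1) for $l\ge k$ and multiplying by $\hat E^{-\top}$ gives
$$\Delta_{\ge k}+B^\top WA\Delta+Z\Delta=0.\tag{A.2}$$
Multiplying by $P$ and splitting the columns of $Z$, we obtain
$$(I+PZ_{\ge k})\Delta_{\ge k}=-(XA_{<k}+PZ_{<k})\Delta_{<k}.\tag{A.3}$$
All coefficients here are bounded, so it remains to bound the determinant from below.

The $(l,l')$ block of $\hat E^\top(P^{-1}+Z_{\ge k})\hat E$ is $E_l^\top(Q_l+H)E_{l'}$. By (3.1), it vanishes for $l'<l$. By (A3) and the induction hypothesis, there is a constant $\nu\in(0,1]$ with $E_l^\top Q_lE_l\succeq\nu E_l^\top E_l$ for $l\ge k$. Therefore
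$$\begin{aligned}
\det(P^{-1}+Z_{\ge k})&=\prod_{l\ge k}\det\big(E_l^\top(Q_l+H)E_l\big)\\
&\ge\nu^d\prod_{l\ge k}\det\big(E_l^\top(I+H)E_l\big)\\
&\ge\nu^d\det(\hat E^\top P^{-1}\hat E)=\nu^d\det P^{-1}.
\end{aligned}$$
The last inequality is Fischer's: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Thus
$$\det(I+PZ_{\ge k})\ge\nu^d.\tag{A.4}$$
Cramer's rule applied to (A.3) bounds $G_k$ and completes the induction.

In an LQ game $A$ is constant. The same argument, with all constraints kept in $H$, then applies to all positive weights.

We turn to the multipliers, with $A$ again the full Jacobian. Since $E$ and $E^{-1}$ are bounded, (3.2) gives $\|A^\top\gamma\|\le C(1+\|K_\rho(u)\|)$. Suppose that $\|\gamma\|/(1+\|A^\top\gamma\|)\to\infty$ along a sequence. Along a subsequence, $u\to\bar u$ and $\gamma/\|\gamma\|$ tends to a nonnegative unit vector. This vector is supported on the constraints active at $\bar u$ and is annihilated by $A(\bar u)^\top$, contradicting (A1). ∎

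**Proof of Theorem 4.2.** Regard $a$ in (5.1) as a free parameter. By Theorem 4.1, for fixed $a$,
$$\mathcal H(u,\sigma)-K_{\rho_*+\sigma}(u)=O(\sigma)\quad\text{uniformly on }\Omega\times(0,1].\tag{A.5}$$
So $\gamma$ is bounded on the zero set of $\mathcal H$. That is, there is $c_0>0$ with
$$g_j(u)\ge c_0(\rho_*+\sigma)\quad\text{whenever }\mathcal H(u,\sigma)=0,\ 0<\sigma\le1.\tag{A.6}$$

Choose $a$ to be a regular value of $(\rho_*+1)\nabla\varphi$. The function $(\rho_*+1)\varphi-a^\top u$ is proper and bounded below on $\Omega$. Its critical points are nondegenerate, and there are finitely many by (5.2) and (A.6). Morse theory [19] and $\det E=1$ give
$$\sum_{\mathcal H(u,1)=0}\operatorname{sign}\det\nabla_u\mathcal H(u,1)=\chi(\Omega).\tag{A.7}$$

For $\rho_*>0$, the homotopy extends continuously to $\mathcal H(\cdot,0)=K_{\rho_*}$. Its zeros stay in a compact subset of $\Omega$ by (A.6) and (4.1). Hence $K_{\rho_*}$ has Brouwer degree $\chi(\Omega)\ne0$, and so has a zero. A definable selection $\rho\mapsto u_\rho$ is bounded, so its Puiseux series has a limit at $0$. ∎

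**Proof of Theorems 5.1 and 6.1.** In an LQ game, compactness of $\mathcal F$ makes $A$ injective, so $\nabla^2\varphi\succ0$ on the convex set $\Omega$. It therefore suffices to prove Theorem 6.1.

*Step 1: a path exists.* The derivative of $\mathcal H$ in $a$ is the invertible matrix $-\sigma E^\top$. By the parametric Sard theorem [6], for almost every $a$, zero is a regular value of both $\mathcal H$ and $\mathcal H(\cdot,1)$. The zero set in $\Omega\times(0,1]$ is then a one-dimensional manifold whose boundary consists of the zeros at $\sigma=1$.

The two ends of a compact arc contribute opposite signs to (A.7); see [7]. Since $\chi(\Omega)\ne0$, some boundary point $(u^0,1)$ starts a half-line $\mathcal C$. This half-line is closed in $\Omega\times(0,1]$ and eventually leaves every compact subset. By (A.6), $\sigma\to0$ along it.

Call such a $u^0$ admissible. The smooth map $(\rho_*+1)\nabla\varphi$ sends the admissible starts onto a set of full measure, so they do not form a null set. If $\Omega$ is convex and $\nabla^2\varphi\succ0$, this map is a diffeomorphism, and almost every start is admissible. Fix an admissible start.

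*Step 2: the end of the path.* The curve $\mathcal C$ is definable. The critical values of $\sigma$ on it form a definable null set, so there are finitely many. Thus $\sigma$ is strictly decreasing on a tail of $\mathcal C$, and $\nabla_u\mathcal H$ is invertible there. The rest of $\mathcal C$ is compact. For small $\sigma$, the curve is consequently the graph of a bounded definable function $u(\sigma)$. Choose $q$ such that $U(s)=u(s^q)$ is analytic at $0$.

For each small $s>0$, every sufficiently small $R\in(0,1]$ has the following property. If $\|v-U(s)\|<R$, then $v\in\Omega$, the Newton iterate $v^+$ for $\mathcal H(\cdot,s^q)$ is defined, and
$$\|v^+-U(s)\|\le\frac{\|v-U(s)\|^2}{R},\qquad \|\mathcal H(v,s^q)\|\le\frac{\|v-U(s)\|}{R}.\tag{A.8}$$
The property persists when $R$ decreases, and the supremum of such $R$ is a positive definable function of $s$. By its Puiseux expansion, there is $\kappa\ge1$ such that $R=s^\kappa$ works for all small $s$. Fix an integer $p>3\kappa$.

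*Step 3: the final rounds.* Suppose that a round begins with
$$\|v_i-U(is)\|\le s^p,\qquad i=1,\dots,p.\tag{A.9}$$
The Lagrange basis polynomials for the nodes $s,\dots,ps$ are bounded on $[0,ps]$ independently of $s$. Together with the interpolation remainder, this gives $\|\Lambda(is^2)-U(is^2)\|\le C_1s^p$.

At the new nodes, (A.8) holds with $R=s^{2\kappa}$. For small $s$, two Newton steps therefore leave an error of at most
$$s^{2\kappa}\big(C_1s^{p-2\kappa}\big)^4=C_1^4s^{4p-6\kappa}\le s^{2p}.$$
This is (A.9) for $s^2$. The new residual is at most $s^{2p-2\kappa}$, and $v_1$ has moved by $O(s)$. Their sum is below $s^{1/2}$, which is the test (5.3) for $s^2$.

Fix an initial $s$ small enough for these estimates. If (A.9) holds initially, the quadruple is never abandoned in the final rounds.

*Step 4: tracking.* Parametrize $\mathcal C$ by arclength as $\zeta(\alpha)$. Consider the compact part that ends slightly beyond the level $\sigma=s^q$. Near this part, $\nabla\mathcal H$ is Lipschitz and uniformly of full row rank.

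Suppose that $\|z-\zeta(\alpha)\|\le h^2$ and that $b^\top\zeta'(\alpha)$ is bounded below by a positive constant. Both conditions hold initially. The updated $b$ is the unit kernel vector $\zeta'(\alpha)+O(h^2)$, so $\hat z=\zeta(\alpha+h)+O(h^2)$.

The square system $\mathcal H(z')=0$, $b^\top(z'-\hat z)=0$ has a solution $\zeta(\alpha')$ with $\alpha'=\alpha+h+O(h^2)$, and its Jacobian there is uniformly invertible. The corrector is a Newton step for this system. It leaves an error $O(h^4)\le h^2$, and $b^\top\zeta'(\alpha')=1-O(h)$. Both conditions are thus preserved for small $h$.

Tracking therefore takes $O(1/h)\le h^{-2}$ steps. By Step 2, each level $(is)^q$ is crossed once and transversally, so $v_i=U(is)+O(h)$. For small $h$, (A.9) follows.

*Step 5: convergence.* We have found a quadruple that is never abandoned. The algorithm thus settles, after finitely many operations, on this quadruple or an earlier one. In either case (5.3) holds in every round, and $s\le2^{-2^n}$ after round $n$. Summing (5.3) and using (A.5) proves (5.4).

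If $\rho_*>0$, then (4.1) keeps the outputs away from the boundary, and $K_{\rho_*}(\bar u)=0$ by continuity. If $\rho_*=0$, Definition 3.2 applies. Each round uses $2p$ linear solves.

*Step 6: cost.* The matrices $Q_k+H$ are assembled stage by stage. Hence (3.1) is the Riccati recursion of an unconstrained LQ feedback Stackelberg game, and the products with $E_k^\top$ in (5.1) are computed by costate recursions.

Introduce the states, costates, and Riccati matrices as additional unknowns. Their defining recursions are explicit, so their linearization is triangular with identity diagonal in the order of evaluation. Eliminating them recovers $\nabla\mathcal H$. The enlarged linear system is therefore nonsingular exactly when the original one is.

Copy $\sigma$ to each stage, and accumulate any inner product with $b$ by partial sums. Every equation then couples only adjacent stages. The enlarged system has order $O(T+1)$ and bandwidth independent of $T$, so banded QR factorization solves it in $O(T+1)$ operations. ∎

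**Proof of Theorem 5.2.** Let $X_k$ be the matrix (A.1) for $B=A_{\ge k}$, with all constraints included, and put $\mathbf X=(X_1,\dots,X_L)$. By (A.3) and (A.4), the gains are rational functions of $\mathbf X$, analytic near the closure of its range. The equation $K_\rho=0$ is equivalent to
$$c=\Phi(u,\gamma,\mathbf X):=A^\top\gamma-E^{-\top}\big(E_k^\top\nabla J_k(u)\big)_k,$$
where $J_k$ is the unperturbed cost.

Take a sequence of zeros with $\rho\to0$. Pass to a subsequence along which $u\to\bar u$, $\gamma\to\bar\gamma$, and all weights and ratios of weights converge in $[0,\infty]$. Let $\mathcal A$ be the active set at $\bar u$, and put
$$\mathcal P=\{j:\bar\gamma_j>0\},\qquad \mathcal W=\{j:0<\lim\omega_j<\infty\}.$$
Group the indices with $\omega_j\to\infty$ into classes of comparable weights, in decreasing order of magnitude. All these indices, and those of $\mathcal W$, are active. Since $\omega_j=\gamma_j^2/\rho$, the set $\mathcal P$ is the first class if it is nonempty.

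We next compute the limit of (A.1). Choose an independent set $S^*$ greedily from the classes, so that it contains a basis of the union of the first $i$ classes for every $i$. No independent set $S$ has more elements in any such union. Hence $\omega^S/\omega^{S^*}\to0$ unless $S$ matches the size of $S^*$ in every class and contains no index whose weight tends to zero. In the remaining case, the limit is a monomial in the limiting ratios within classes and the limiting weights on $\mathcal W$.

The limit of $(u,\gamma,\mathbf X)$ is thus a smooth function of the following parameters:

- the point $\bar u$, on a face of dimension $d-|\mathcal A|$;
- the multipliers on $\mathcal P$, which also determine the ratios in that class;
- the limiting weights on $\mathcal W$;
- $|\mathcal S|-1$ ratios for each class $\mathcal S$ other than $\mathcal P$.

Unless $\mathcal A=\mathcal P\cup\mathcal W$, there are fewer than $d$ parameters, and their image under $\Phi$ is null. There are finitely many such patterns, and we exclude these values of $c$.

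Now suppose that $\mathcal A=\mathcal P\cup\mathcal W$. Set $e_j=2$ on $\mathcal P$, $e_j=1$ on $\mathcal W$, and $e_j=0$ elsewhere. With $\tau=\sqrt\rho$, the quantities $y_j=g_j(u)/\tau^{e_j}$ have finite positive limits. They satisfy
$$\Phi=c,\qquad g_j(u)=\tau^{e_j}y_j,\qquad\text{where }\ \gamma_j=\frac{\tau^{2-e_j}}{y_j},\quad \omega_j=\frac{\tau^{2-2e_j}}{y_j^2}.\tag{A.10}$$
After cancelling the lowest power of $\tau$ in (A.1), its denominator is positive at $\tau=0$. So (A.10) is analytic there for $y>0$.

At $\tau=0$, the equations for $g_j$ have independent gradients in $(u,y)$ and define a $d$-dimensional manifold. Exclude also the critical values of $\Phi$ on these finitely many manifolds, which form a null set by Sard's theorem. Every solution of (A.10) at $\tau=0$ then has an invertible Jacobian in $(u,y)$. These solutions are isolated points of a semialgebraic set, so there are finitely many. Each extends to a locally unique branch analytic in $\tau$.

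Every sequence of zeros with $\rho\to0$ thus has a subsequence on one of these branches. Hence the branches contain all zeros for small $\rho$. Replacing $K_\rho$ by $\mathcal H(\cdot,\rho)$ adds only $\tau^2$ times an analytic function to the first equation of (A.10), so the same argument applies. ∎

**Proof of Theorem 5.3.** In the limit, $\bar\gamma\ge0$, $\bar\gamma^\top g(\bar u)=0$, and
$$\bar E_k^\top\big(\nabla J_k(\bar u)-A^\top\bar\gamma\big)=0\quad\text{for all }k.\tag{A.11}$$

For part 1, a deviation $\Delta$ by one player is a combination of the columns of $\bar E_k$ over that player's moves. If $J$ is its cost and $\bar u+\Delta\in\mathcal F$, then
$$\nabla J(\bar u)^\top\Delta=\bar\gamma^\top A\Delta=\bar\gamma^\top g(\bar u+\Delta)\ge0.$$
The quadratic term is nonnegative by (A3) at the player's first move.

For part 2, the active weights tend to infinity and the inactive ones tend to zero. Fix $k$ and $\Delta_{<k}$. Along the sequence, let $\Delta$ follow the gains from move $k$, and put $f=WA\Delta$ on the active rows. By (A.2), $B^\top f$ is bounded. The nonzero rows of $B$ are those in $\mathcal A_k\cup\dots\cup\mathcal A_L$, and they are independent by block triangularity. So $f_j$ is bounded on these rows, and in the limit
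$$A_j\Delta=0\quad\text{for }j\in\mathcal A_k\cup\dots\cup\mathcal A_L.\tag{A.12}$$

Applying this at move $k+1$ gives $A_j\bar E_k=0$ for $j\in\mathcal A_l$ with $l>k$. For $l<k$, we have $A_jE_k=0$ identically. Passing to the limit in (3.1) now shows that $\bar E_k^\top Q_k\Delta$ lies in the range of $A_{\mathcal A_k,k}^\top$. With (A.11), this yields
$$\bar E_k^\top\nabla J_k(\bar u+\Delta)=A_{\mathcal A_k,k}^\top\big(\bar\gamma_{\mathcal A_k}+O(\|\Delta\|)\big).$$

For small $\Delta_{<k}$ the multiplier is positive, and (A.12) gives feasibility and complementarity. These are the KKT conditions of the strictly convex quadratic program faced at move $k$ under the later policies. Hence $\bar\pi_k$ solves that program. ∎

**Proof of Theorem 7.1.** We reduce from threshold games [20, 21]. For some constant $\varepsilon>0$, the following problem is PPAD-hard. Given the adjacency matrix $\mathsf M$ of a directed graph on $n$ vertices, find $\theta\in[0,1]^n$ such that
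$$(\mathsf M\theta)_j<\tfrac12-\varepsilon\ \Rightarrow\ \theta_j\ge1-\varepsilon,\qquad (\mathsf M\theta)_j>\tfrac12+\varepsilon\ \Rightarrow\ \theta_j\le\varepsilon.$$

Let $\rho=c_1/n^2$, where $c_1$ is a small rational constant depending only on $\varepsilon$. The players choose $w,v,y\in\mathbb R^n$, in this order, subject to $|w_j|\le2$, $|v_j|\le2$, and $0\le y_j\le8$. Put
$$\mathsf A=I-\mathsf M/n,\qquad z=\mathsf Aw-v+\tfrac1{2n}\mathbf 1,$$
so that $|z_j|\le6.5$. The costs are
$$J_1=\tfrac12\|w\|^2+\tfrac12\|w-2v\|^2,\qquad J_2=\rho^{-1}\big(\tfrac12\|v\|^2+\mathbf 1^\top y\big),\qquad J_3=\tfrac12\|y-z\|^2.$$
This is a convex LQ game. Suppose that $\|K_\rho\|_\infty\le\rho$. All estimates below are coordinatewise, with absolute constants.

*Third move.* Put $\gamma_j=\rho/y_j$ and $b_j=-\gamma_j+\rho/(8-y_j)$. The residual bound reads $|y_j-z_j+b_j|\le\rho$. It forces $y_j<7$, and hence
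$$z_j=y_j-\gamma_j+O(\rho).$$
The total weight on $y_j$ is $\omega_j=\rho/y_j^2+\rho/(8-y_j)^2$. The gain is $\Delta y_j=\theta_j\Delta z_j$, where $\theta_j=1/(1+\omega_j)$. Since $\theta_j\gamma_j\le\rho/(y_j+\gamma_j)\le\sqrt\rho/2$, we have $\theta_jb_j=O(\sqrt\rho)$.

*Second move.* Let $\beta(x)=2x/(4-x^2)$ be the derivative of the box barrier. The residual bound gives
$$\rho^{-1}(v_j-\theta_j)+\rho\beta(v_j)=O(\sqrt\rho).$$
As $\beta$ is increasing and is bounded on $[0,1]$, it follows that $v_j=\theta_j+O(\sqrt\rho)$. Because $\omega_j\theta_j^2\le1/4$, the gain has the form $\Delta v_j=\kappa_j(\mathsf A\Delta w)_j$ with $0\le\kappa_j\le\rho/4$.

*First move.* The residual is $2(w-v)+\rho\beta(w)+\mathsf A^\top\xi$, where
$$\xi_j=\kappa_j\big(4v_j-2w_j+\rho\beta(v_j)\big)+(1-\kappa_j)\theta_jb_j=O(\sqrt\rho).$$
Since $\|\mathsf A^\top\|_\infty\le2$, the same monotonicity argument gives $w=v+O(\sqrt\rho)$.

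Combining the three moves, we obtain
$$n(y_j-\gamma_j)=\tfrac12-(\mathsf M\theta)_j+O(\sqrt{c_1}).$$
If $(\mathsf M\theta)_j<\frac12-\varepsilon$, then $y_j\ge\varepsilon/(2n)$. So $\omega_j=O(c_1/\varepsilon^2)$ and $\theta_j\ge1-\varepsilon$. If $(\mathsf M\theta)_j>\frac12+\varepsilon$, then $\gamma_j\ge\varepsilon/(2n)$. So $\omega_j\ge\varepsilon^2/(4c_1)$ and $\theta_j\le\varepsilon$. Thus $\theta$, which is computable from $y$ in polynomial time, solves the threshold game. ∎
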